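# Optimal Width and Sample Size for Spectral Bias Outside the Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how far a network of width $m$ trained for time $T$ on $n$ samples can be from the idealized dynamics of its Neural Tangent Kernel. For $1\le T\le\min\{n,\sqrt m\}$, the squared $L^2$ distance is
$$\tilde O\Big(\frac Tn+\frac Tm+\frac{T^4}{m^2}\Big),$$
and each of the three terms is attained. The upper bound covers antisymmetrically initialized deep networks with fully connected, convolutional, and residual layers whose activation has three bounded derivatives. It holds for every compactly supported input distribution and every bounded target. In the worst case, squared error $\epsilon$ therefore takes $n=\tilde\Theta(T/\epsilon)$ samples and width $m=\tilde\Theta(T/\epsilon+T^2/\sqrt\epsilon)$. The theorem of Bowman and Montúfar requires $n=\tilde\Omega(T^6/\epsilon^2)$ and $m=\tilde\Omega(T^8/\epsilon^2)$, together with a concentration assumption that we prove. The proof compares kernels through the square roots of their quadratic forms, a comparison that passes through nonlinear layers without loss of rate.

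## 1 Introduction

A network trained by gradient descent fits some components of its target much earlier than others (Rahaman et al., 2019). The Neural Tangent Kernel (NTK) of Jacot et al. (2018) predicts the order. With infinite width and infinite data, the error along an eigenfunction with eigenvalue $\sigma$ decays like $e^{-\sigma t}$. This ordering is called spectral bias.

Bowman and Montúfar (2022b) proved that a finite deep network trained on finitely many samples follows this prediction over the whole input distribution, up to a stopping time $T$. Their theorem needs no eigenvalue gap and no relation between the target and the kernel. Its requirements grow quickly with $T$, however. Learning the top $k$ eigenfunctions takes time about $1/\sigma_k$, for which they require width $\sigma_k^{-8}$ and $\sigma_k^{-6}$ samples.

This paper finds the correct worst-case requirements. At constant accuracy they are width $\sigma_k^{-2}$ and $\sigma_k^{-1}$ samples. More precisely, the squared error has three sources. Sampling the data contributes $T/n$, sampling the initialization contributes $T/m$, and the nonlinearity of the model contributes $T^4/m^2$.

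### 1.1 Our Contributions

- We prove the bound $\tilde O(T/n+T/m+T^4/m^2)$, with a smaller bound on the top eigenspaces (Theorem 3.5).
- We show that all three terms are necessary. The sampling term is necessary for every learning algorithm (Theorem 3.6).
- Without assuming a third derivative, we prove the main theorem of Bowman and Montúfar (2022b) with the square roots of their width and sample requirements. We also prove their kernel concentration assumption (Theorem 3.7).

### 1.2 Related Work

**NTK Approximation Results.** Boix-Adserà and Littwin (2023) bound the squared distance on the training set between a model and its linearization by $O(T^2/m)$, in our scaling. They show that this is tight among general models with a Lipschitz Jacobian. Zhou et al. (2026) compare deep fully connected smooth networks with infinite-width kernel gradient descent on the same sample, and obtain $\tilde O(T^4/m)$ out of sample. Nguyen and Mücke (2023) give refined widths for two-layer networks under source conditions. At fixed times the kernel is known to move only at order $1/m$ (Huang and Yau, 2020; Dyer and Gur-Ari, 2020). Our concern is the joint dependence on width and time.

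**Spectral Approximation of Kernels.** About $1/\lambda$ independent bounded random features approximate a kernel multiplicatively down to spectral scale $\lambda$ (Bach, 2017; Rudi and Rosasco, 2017). The same principle underlies the variance bound $T/n$ for kernel gradient descent (see Lin and Rosasco, 2017). The tangent features of a deep network are dependent. Zhou et al. (2026) identify this as the obstacle to extending such arguments, and use an additive kernel bound instead.

**Eigenvector and Eigenfunction Convergence Rates.** Arora et al. (2019), Basri et al. (2020), and Cao et al. (2021) establish spectral bias on the training set. Bowman and Montúfar (2022a) treat the test residual of underparameterized shallow networks. We work in the setting of their later paper (2022b).

## 2 Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the $L^2(\rho)$ norm of a function. For a kernel it denotes the $L^2(\rho\otimes\rho)$ norm. We write $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry or value.

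Constants $c,C>0$ may change from line to line. They depend only on the architecture (apart from $m$), the activation, the radius of the input domain, and $\|f^*\|_\infty$. In particular they do not depend on $\rho$. For a failure probability $\delta\in(0,1)$ we write
$$\Lambda=C\log^C(2mn/\delta).$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

### 2.2 NTK Dynamics

The inputs $x_1,\dots,x_n$ are i.i.d. from a distribution $\rho$ on $X\subset\mathbb R^d$, independent of the initialization, and the labels are $f^*(x_i)$. We write $\mathbb E_\rho$ and $\mathbb E_n$ for the population and sample averages. The model $f$ is trained by gradient flow on $\frac12\mathbb E_n(f-f^*)^2$. Its residual at time $t$ is $r_t=f_t-f^*$.

Let $K_0(x,x')$ be the inner product of the parameter gradients of $f$ at $x$ and $x'$ at initialization. Following Bowman and Montúfar (2022b), set $K^\infty=\mathbb EK_0$. The results also hold with the infinite-width limit in place of $K^\infty$ (Remark D.1).

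A continuous positive semidefinite kernel $K$ defines the operator
$$T_Kq=\int K(\cdot,x)q(x)\,d\rho(x).$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be its positive eigenvalues, and let $P_k$ project onto the first $k$ eigenfunctions. We also allow $k=\infty$, with $P_\infty=I$ and $\sigma_\infty=0$. Unless stated otherwise, these symbols refer to $K^\infty$. We abbreviate
$$T_0=T_{K_0},\qquad T_\infty=T_{K^\infty},\qquad \tau_k=\min\{T,1/\sigma_k\}.$$
The idealized residual is $e^{-tT_\infty}r_0$.

### 2.3 Applicable Architectures

Layer $l$ holds a matrix $\alpha^l\in\mathbb R^{m_l\times Q_l}$ with $m_l$ channels and $Q_l$ pixels. Starting from $\alpha^0=x$, set
$$h^l=B_l(W^l,\alpha^{l-1}):=\frac1{\sqrt{m_{l-1}}}\sum_jW^{l,j}\alpha^{l-1}S^{l,j},\qquad \alpha^l=\omega(h^l)+\iota_l\alpha^{l-1}\qquad(1\le l\le L).$$
The output is
$$g(x;\theta)=B_{L+1}(v,\alpha^L):=m_L^{-1/2}\langle v,\alpha^L\rangle.$$
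The vector $\theta\in\mathbb R^p$ collects the matrices $W^{l,j}$ and $W^{L+1}:=v$.

The finitely many matrices $S^{l,j}$ are fixed. One pixel and $S=1$ give a fully connected layer. Shift matrices give a convolution, and rescaled matrix units give a fully connected layer acting on an image. The flag $\iota_l\in\{0,1\}$ adds a residual connection between layers of equal shape, and $\iota_1=0$. The hidden widths satisfy $m\le m_l\le Cm$. The depth, input dimension, and pixel counts are constant.

We use the antisymmetric initialization of Zhang et al. (2020):
$$f(x)=\frac{g(x;\theta^+)-g(x;\theta^-)}{\sqrt2},\qquad \theta_0^+=\theta_0^-=\theta_0\sim N(0,I).$$
Both copies are trained. Thus $r_0=-f^*$ and $K_0(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi(x)=\nabla_\theta g(x;\theta_0)$.

## 3 Main Results

The first three assumptions hold throughout. Bowman and Montúfar (2022b) also make them.

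**Assumption 3.1.** $\omega\in C^2$, and $\omega'$ and $\omega''$ are bounded.

**Assumption 3.2.** $X$ is compact.

**Assumption 3.3.** $f^*$ is measurable and bounded.

The next assumption is used only where stated. Softplus, sigmoid, and tanh satisfy it.

**Assumption 3.4.** $\omega\in C^3$, and $\omega'''$ is bounded.

**Theorem 3.5.** *Suppose Assumption 3.4 holds and $1\le T\le\min\{n,\sqrt m\}$. With probability at least $1-\delta$, for all $t\le T$ and all $k$,*
$$\|P_k(r_t-e^{-tT_\infty}r_0)\|^2\le\Lambda\Big[\frac{\tau_k}n+\frac{\tau_k}m+\frac{T^2}{n^2}+\frac{T^4}{m^2}\Big]$$
*and*
$$\|r_t-e^{-tT_\infty}r_0\|^2\le\Lambda\Big[\frac Tn+\frac Tm+\frac{T^4}{m^2}\Big].$$

The second bound is optimal already for $L=d=1$, $X\subset[0,1]$, and $|f^*|\le1$.

**Theorem 3.6.**

*(a) Let $\omega(z)=z$. For all $m$ and $1\le T\le n$ there are $\rho$ and $f^*$ such that, with probability at least $1/4$,*
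$$\|r_T-e^{-TT_\infty}r_0\|^2\ge c\,\frac Tn.$$
*The same holds if the trained network is replaced by any estimator computed from the sample.*

*(b) There is a fixed activation satisfying Assumptions 3.1 and 3.4 with the following property. For all large $m$, all $n$, and $1\le T\le\sqrt m$, there are $\rho$ and $f^*$ such that, with probability at least $1/8$,*
$$\|r_T-e^{-TT_\infty}r_0\|^2\ge\frac c{\log^{30}m}\Big[\frac Tm+\frac{T^4}{m^2}\Big].$$

Our last theorem does not use Assumption 3.4.

**Theorem 3.7.** *Let $1\le T\le\min\{n,\sqrt m\}$. With probability at least $1-\delta$, we have $\|K_0-K^\infty\|^2\le\Lambda/m$, and the following holds. For every continuous positive semidefinite kernel $K$, with $P_k$ and $\sigma_k$ taken from $T_K$, and for all $t\le T$ and all $k$,*
$$\|P_k(r_t-e^{-tT_K}r_0)\|^2\le\Big[\frac{1-e^{-\sigma_kt}}{\sigma_k}\Big]^2\Big[2\|f^*\|^2\|K-K_0\|^2+\Lambda(1+\sigma_1)^2\Big(\frac Tn+\frac{T^2}m\Big)\Big].$$
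*For $k=\infty$ the first bracket is read as $t$.*

### 3.1 Interpretation and Consequences

**Scaling with respect to width and number of samples.** Solving the second bound of Theorem 3.5 for $m$ and $n$ gives the following.

**Corollary 3.8.** *Suppose Assumption 3.4 holds, $T\ge1$, and $0<\epsilon\le1$. If*
$$n=\tilde\Omega(T/\epsilon),\qquad m=\tilde\Omega(T/\epsilon+T^2/\sqrt\epsilon),$$
*then $\sup_{t\le T}\|r_t-e^{-tT_\infty}r_0\|^2\le\epsilon$ with probability at least $1-\delta$.*

By Theorem 3.6, these requirements can be lowered only by logarithmic factors over the class considered.

**Scaling with respect to stopping time.** The two width terms cross at $T=m^{1/3}$. Before that time the randomness of the initial kernel dominates, and after it the nonlinearity dominates.

**Observation 3.9.** *Up to logarithmic factors, the worst-case duration of the idealized dynamics is $\min\{n,\sqrt m\}$.*

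**Learning the top eigenfunctions.** On the top $k$ eigenfunctions, the terms of order $1/n$ and $1/m$ stop growing at time $1/\sigma_k$. Moreover $\|P_ke^{-TT_\infty}r_0\|\le e^{-\sigma_kT}\|f^*\|$. Applying Corollary 3.8 with $\epsilon/4$ gives a bound on the test error.

**Corollary 3.10.** *Suppose Assumption 3.4 holds, $0<\epsilon\le1$, and $T=\max\{1,\sigma_k^{-1}\log(2\|f^*\|/\sqrt\epsilon)\}$. If $n=\tilde\Omega(\sigma_k^{-1}/\epsilon)$ and $m=\tilde\Omega(\sigma_k^{-1}/\epsilon+\sigma_k^{-2}/\sqrt\epsilon)$, then with probability at least $1-\delta$,*
$$\|P_kr_T\|^2\le\epsilon,\qquad \|r_T\|\le\sqrt\epsilon+\|(I-P_k)f^*\|.$$

### 3.2 Technical Comparison to Prior Work

The main theorem of Bowman and Montúfar (2022b) has the form of Theorem 3.7, with second bracket $4\|f^*\|_\infty^2\|K-K_0\|^2+\epsilon$. It requires $m=\tilde\Omega(T^4/\epsilon^2)$ and $n=\tilde\Omega(T^2/\epsilon^2)$. For $\epsilon\le1$, Theorem 3.7 gives both of its conclusions with $m=\tilde\Omega(T^2/\epsilon)$ and $n=\tilde\Omega(T/\epsilon)$.

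In that formulation $\epsilon$ is multiplied by $t^2$. The table instead lists the requirements for a total squared error $\epsilon$ at time $T$, omitting logarithms.

| Result | Models | Compared with | Width | Samples |
|---|---|---|---|---|
| Bowman and Montúfar (2022b) | deep, all three layer types | idealized dynamics | $T^8/\epsilon^2$ | $T^6/\epsilon^2$ |
| Zhou et al. (2026) | deep, fully connected | kernel method on the same sample | $T^4/\epsilon$ | not comparable |
| Boix-Adserà and Littwin (2023) | Lipschitz Jacobian | linearization, on the training set | $T^2/\epsilon$ | not comparable |
| Theorem 3.7 | deep, all three layer types | idealized dynamics, via (D.4) and Lemma C.1 | $T^2/\epsilon$ | $T/\epsilon$ |
| Theorems 3.5 and 3.6 | deep, all three layer types | idealized dynamics | $T/\epsilon+T^2/\sqrt\epsilon$ | $T/\epsilon$ |

The fourth row uses an intermediate estimate from the proof of Theorem 3.7. The last row does not conflict with the lower bound of Boix-Adserà and Littwin. Their example has a quadratic Taylor term, and antisymmetry cancels the leading effect of that term.

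## 4 Proof Sketch

**Bounding Operator Deviations.** An additive bound $\|T_0-T_\infty\|_{op}\le\varepsilon$ separates the flows by as much as $\varepsilon T$. We instead compare the seminorms $\langle q,T_Kq\rangle^{1/2}$. Along the flow this seminorm decays like $t^{-1/2}$, so an error $\varepsilon$ costs only $\varepsilon\sqrt T$. Boix-Adserà and Littwin (2023) use the same smoothing for perturbations of a Jacobian. For averages of $N$ independent rank-one operators, the seminorms are accurate to $\tilde O(N^{-1/2})$. This gives the term $T/n$.

**Propagation through the Layers.** After averaging over the output weights, the NTK is the covariance of a forward pass that carries one random directional derivative. Each layer of this pass is conditionally Gaussian, as in Daniely et al. (2016). We show by Gaussian interpolation and a Hermite expansion that a smooth nonlinearity preserves closeness of the seminorms. This gives the term $T/m$.

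**Comparison with Linearization.** The network Hessian has size about $m^{-1/2}$ (Liu et al., 2020), which gives an error $T/\sqrt m$. To leading order the two copies of the network move in opposite directions, so their Hessian terms cancel. This leading motion changes each preactivation by only $\tilde O(T/\sqrt m)$, and the remainder gains that factor. The error becomes $T^2/m$, whose square is the third term.

**Lower Bounds.** The sample bound is a two-point testing argument. For the width, we choose an input that activates only about $m/T$ neurons. Up to logarithms, their number has relative fluctuation $\sqrt{T/m}$, and each of them moves a distance $T/\sqrt m$.

## 5 Conclusion and Future Directions

We have found the worst-case width and sample size at which a deep network follows the population NTK flow until a given time. A natural next question is whether the top eigenspaces keep following that flow after time $\sqrt m$.

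**Limitations.** The optimal joint rate uses a third derivative, and we do not know whether two suffice. The lower bounds use shallow networks, specific activations, and distributions that depend on $T$, so particular problems may behave better. We do not claim that the last two terms of the projected bound are optimal for fixed $k$. ReLU activations and growing depth are not covered.

# Appendix

- Appendix A introduces the distance used to compare operators.
- Appendix B expands the network around its initialization.
- Appendix C compares $T_0$ with $T_\infty$.
- Appendix D proves Theorems 3.5 and 3.7.
- Appendix E proves Theorem 3.6.

For a random variable $Y$ and a number $y>0$, write $Y\prec y$ if
$$(\mathbb E|Y|^\ell)^{1/\ell}\le C(\ell+\log m)^Cy\qquad\text{for all }\ell\ge2.$$
Markov's inequality then gives $|Y|\le\Lambda y$ with probability at least $1-\delta$. Such bounds can be added and multiplied, and they survive conditional expectation. When they are uniform in a parameter, they also survive a maximum over $m^C$ parameter values, or an $L^2$ norm with respect to a probability measure on the parameter.

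## A A Square-Root Distance between Operators

For positive semidefinite operators on a real Hilbert space, put $\|q\|_A=\langle q,Aq\rangle^{1/2}$ and
$$\operatorname{dist}(A,A')=\sup_{\|q\|\le1}\big|\|q\|_A-\|q\|_{A'}\big|.$$
This is a metric. For random operators, the triangle inequality in $L^2$ gives
$$\operatorname{dist}(\mathbb EA,\mathbb EA')^2\le\mathbb E\operatorname{dist}(A,A')^2.\tag{A.1}$$

**Lemma A.1.** *If $\operatorname{dist}(A,A')\le\varepsilon$, then*
$$|\langle q,(A-A')q'\rangle|\le2\varepsilon\big(\|q\|_A\|q'\|+\|q\|\|q'\|_A\big)+\varepsilon^2\|q\|\|q'\|.$$

*Proof.* Factoring a difference of squares gives $|\langle q,(A-A')q\rangle|\le2\varepsilon\|q\|\|q\|_A+\varepsilon^2\|q\|^2$. Hence, for every $\lambda>0$,
$$\pm(A-A')\preceq A_\lambda:=\varepsilon\big(A/\lambda+(\lambda+\varepsilon)I\big).$$
It follows that $|\langle q,(A-A')q'\rangle|\le\|q\|_{A_\lambda}\|q'\|_{A_\lambda}$. For unit vectors, let $\lambda\downarrow\max\{\|q\|_A,\|q'\|_A\}$. ∎

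The next lemma is a version of the symmetrization argument of Rudelson (1999).

**Lemma A.2.** *Let $a_1,\dots,a_N$ be independent random vectors in a Euclidean space, and let $\hat M=\frac1N\sum_ia_ia_i^T$. For $\ell\ge2$,*
$$\big\|\operatorname{dist}(\hat M,\mathbb E\hat M)\big\|_{L^\ell}\le C\sqrt{\frac{\ell+\log N}N}\,\Big\|\max_i\|a_i\|\Big\|_{L^\ell},$$
*where $C$ is absolute.*

*Proof.* Form $\hat M'$ from an independent copy $(a_i')$. By (A.1) and Jensen's inequality, it suffices to bound $\operatorname{dist}(\hat M,\hat M')$.

Condition on the unordered pairs $\{a_i,a_i'\}$. This fixes $S=\hat M+\hat M'$ and the largest norm $R$ of the $2N$ vectors. We work in their span, which has dimension at most $2N$. For $\lambda>0$,
$$(S+\lambda)^{-1/2}(\hat M-\hat M')(S+\lambda)^{-1/2}=\sum_i\pm X_i$$
with independent uniform signs, where
$$X_i=N^{-1}(S+\lambda)^{-1/2}(a_ia_i^T-a_i'a_i'^T)(S+\lambda)^{-1/2}.$$
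Since $(Y-Y')^2\preceq2Y^2+2Y'^2$ for symmetric matrices, $\sum_iX_i^2\preceq\frac{2R^2}{\lambda N}I$.

For symmetric matrices of order $D$, Tropp (2012) proves
$$\mathbb P\Big(\big\|\textstyle\sum_i\pm X_i\big\|_{op}\ge y\Big)\le2D\exp\Big(-\frac{y^2}{2\|\sum_iX_i^2\|_{op}}\Big).$$
Put $\varepsilon=2R\sqrt{\log(8N^2/\delta)/N}$. With conditional probability at least $1-\delta$, for all $\lambda\in\{jR^2/N:1\le j\le2N\}$ and all $\|q\|\le1$,
$$\big|\|q\|_{\hat M}^2-\|q\|_{\hat M'}^2\big|\le\varepsilon\lambda^{-1/2}(\|q\|_S^2+\lambda).$$

If $\|q\|_S^2\le R^2/N$, both seminorms are at most $\varepsilon$. Otherwise, since $\|q\|_S^2\le2R^2$, some admissible $\lambda$ lies between $\|q\|_S^2$ and $2\|q\|_S^2$. The right side is then at most $3\varepsilon\|q\|_S\le3\varepsilon(\|q\|_{\hat M}+\|q\|_{\hat M'})$. Thus $\operatorname{dist}(\hat M,\hat M')\le3\varepsilon$. Integrating the tail proves the lemma. ∎

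We now show that a smooth nonlinearity preserves this distance.

**Lemma A.3.** *Let $\rho$ have finite support. Let $\psi:\mathbb R^Q\to\mathbb R^Q$ be $C^2$, with $\psi$ and its first two derivatives bounded at $h$ by $C(1+\|h\|)$. Let $h_0,h_1$ be centered Gaussian elements of $L^2(\rho;\mathbb R^Q)$ with covariance operators $\Sigma_0,\Sigma_1$, and put $\Sigma_j(x)=\mathbb Eh_j(x)h_j(x)^T$. Suppose that $\kappa\ge1$ and*
$$\sup_{j,x}\operatorname{tr}\Sigma_j(x)\le\kappa,\qquad\operatorname{dist}(\Sigma_0,\Sigma_1)\le\varepsilon,\qquad\int\|\Sigma_0(x)-\Sigma_1(x)\|^2d\rho\le\varepsilon^2.$$
*Then for all $q\in L^2(\rho;\mathbb R^Q)$ and $b\in\mathbb R$,*
$$\Big|\big(\mathbb E(\langle q,\psi(h_0)\rangle+b)^2\big)^{1/2}-\big(\mathbb E(\langle q,\psi(h_1)\rangle+b)^2\big)^{1/2}\Big|\le C\kappa\varepsilon\|q\|.$$

*Proof.* Let $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1$ and $h_s=\Sigma_s^{1/2}\gamma$, with $\gamma$ standard Gaussian. Put
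$$\Psi=\langle q,\psi(h_s)\rangle+b,\qquad G(x)=\nabla\psi(h_s(x))^Tq(x),\qquad V(s)=\mathbb E\Psi^2.$$
Gaussian interpolation gives
$$V'(s)=\mathbb E\langle G,(\Sigma_1-\Sigma_0)G\rangle+\mathbb E\Big[\Psi\int\sum_iq_i(x)\big\langle\nabla^2\psi_i(h_s(x)),\Sigma_1(x)-\Sigma_0(x)\big\rangle d\rho\Big].$$
By Cauchy–Schwarz, the second term has absolute value at most $C\kappa\varepsilon\|q\|\sqrt V$.

For the first term, expand $G=\sum_jG_j$ and $\Psi=\sum_j\Psi_j$ by Hermite degree in $\gamma$. Since $\nabla_\gamma\Psi=\Sigma_s^{1/2}G$,
$$\mathbb E\|G_j\|_{\Sigma_s}^2=(j+1)\mathbb E\Psi_{j+1}^2.$$
Also $\|\nabla_\gamma h_s(x)\|^2=\operatorname{tr}\Sigma_s(x)\le\kappa$, so
$$\sum_j(j+1)\mathbb E\|G_j\|^2=\mathbb E\|G\|^2+\int\mathbb E\|\nabla_\gamma G(x)\|^2d\rho\le C\kappa^2\|q\|^2.$$
The number $\|y\|_{\Sigma_s}$ lies between $\|y\|_{\Sigma_0}$ and $\|y\|_{\Sigma_1}$. Therefore
$$|\langle y,(\Sigma_1-\Sigma_0)y\rangle|\le2\varepsilon\|y\|\|y\|_{\Sigma_s}+\varepsilon^2\|y\|^2.$$
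Different Hermite degrees are orthogonal, so we may apply this to each $G_j$ separately:
$$|\mathbb E\langle G,(\Sigma_1-\Sigma_0)G\rangle|\le2\varepsilon\sum_j\big((j+1)\mathbb E\|G_j\|^2\big)^{1/2}\big(\mathbb E\Psi_{j+1}^2\big)^{1/2}+\varepsilon^2\mathbb E\|G\|^2.$$
Cauchy–Schwarz in $j$ now gives $|V'|\le\eta\sqrt V+\eta^2$ with $\eta=C\kappa\varepsilon\|q\|$. Hence $\sqrt{V+\eta^2}$ is $\eta$-Lipschitz in $s$, and $|\sqrt{V(1)}-\sqrt{V(0)}|\le2\eta$. ∎

## B Expanding the Network around Initialization

### B.1 Bounds at Initialization

Write $D$ for the derivative in $\theta$, and let $\|W^l\|_{op}=\max_j\|W^{l,j}\|_{op}$, with $\|W^{L+1}\|_{op}:=\|v\|$. Then
$$\|B_l(W,\alpha)\|\le Cm_{l-1}^{-1/2}\|W\|_{op}\|\alpha\|.$$
Induction over the layers gives, for all $\theta$, all $x\in X$, and $1\le l\le L$,
$$\frac{\|\alpha^l\|}{\sqrt m}+\|Dh^l\|_{op}+\|D\alpha^l\|_{op}+\Big\|\frac{\partial\alpha^L}{\partial\alpha^l}\Big\|_{op}+\|\nabla g\|\le C\Big(1+\max_{l'}\frac{\|W^{l'}\|_{op}}{\sqrt m}\Big)^C.\tag{B.1}$$

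Let $\beta^l(x)=\partial g/\partial\alpha^l$ at $\theta_0$. Define a norm on $\mathbb R^p$ by
$$\nu(z)=\frac{\|z\|}{\sqrt m}+\max_{l\le L}\sup_{x\in X}\|Dh^l(x;\theta_0)z\|_\infty.$$
It is small when the direction $z$ moves every preactivation only slightly. Set
$$\Gamma=1+\max_l\frac{\|W_0^l\|_{op}}{\sqrt m}+\sqrt m\max_{1\le l\le L}\sup_x\|\beta^l(x)\|_\infty+\sqrt m\sup_x\nu(\Phi(x)).$$

**Lemma B.1.** $\Gamma\prec1$.

*Proof.* The standard bound on the norm of a Gaussian matrix gives $\|W_0^l\|_{op}\prec\sqrt m$. So (B.1) is $\prec1$ at $\theta_0$.

Since $h^l$ does not depend on $v$, the entries of $\beta^l(x)$ and $Dh^l(x)\Phi(x')$ are
$$m_L^{-1/2}\Big\langle v,\frac{\partial\alpha^L(x)}{\partial\alpha_i^l}\Big\rangle\qquad\text{and}\qquad m_L^{-1/2}\big\langle v,D\alpha^L(x')\nabla h_i^l(x)\big\rangle.$$
Given the hidden weights, both are centered Gaussians. By (B.1), each is $\prec m^{-1/2}$ for fixed $x,x'$.

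These entries are built from the weights, the inputs, $\omega$, and $\omega'$ by boundedly many compositions and matrix operations. They are therefore Lipschitz in $(x,x')$ with constant $C(m+\|\theta_0\|)^C\prec m^{C'}$. A maximum over an $m^{-C'-1}$-net of $X^2$, which has polynomial size, completes the proof. ∎

In the rest of this appendix, $\lesssim$ hides a factor $C\Gamma^C$. All bounds are uniform in $x$.

### B.2 Expansion of the Gradient

Part (i) below uses the mechanism of Liu et al. (2020), namely that the backpropagated vectors have small entries. Let $H=\nabla_\theta^2g(x;\theta_0)$.

**Lemma B.2.** *Let $\|z\|,\|z_0\|\lesssim\sqrt m$.*

*(i) $\|\nabla g(x;\theta_0+z)-\Phi(x)\|\lesssim\|z\|/\sqrt m$.*

*(ii) Under Assumption 3.4, for every $z'$,*
$$|\langle\nabla g(x;\theta_0+z)-\Phi(x)-Hz_0,z'\rangle|\lesssim\frac{\big(\|z-z_0\|+\|z_0\|\nu(z_0)\big)\|z'\|+\|z\|^2\nu(z')}{\sqrt m}.$$

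*Proof.* A dot denotes the derivative in direction $z'$. Quantities are evaluated at $\theta_0+z$ unless they carry the subscript $0$, and $\Delta$ denotes the change from $\theta_0$. Let $Z^l,Z'^l$ be the blocks of $z,z'$, and put $h^{L+1}=g$. By (B.1),
$$\|\dot h^l\|+\|\dot\alpha^l\|\lesssim\|z'\|,\qquad\|\Delta h^l\|+\|\Delta\alpha^l\|\lesssim\|z\|.$$
Subtracting the tangent recursions at the two points gives
$$\begin{aligned}\Delta\dot h^l&=B_l(W_0^l,\Delta\dot\alpha^{l-1})+E^l,&E^l&=B_l(Z^l,\dot\alpha^{l-1})+B_l(Z'^l,\Delta\alpha^{l-1}),\\ \Delta\dot\alpha^l&=\omega'(h_0^l)\odot\Delta\dot h^l+\iota_l\Delta\dot\alpha^{l-1}+G^l,&G^l&=\Delta\omega'(h^l)\odot\dot h^l.\end{aligned}$$
Here $E^1=0$ and $\|E^l\|\lesssim\|z\|\|z'\|/\sqrt m$. Moreover $\|G^l\|\le C\|\Delta\dot h^l\|+C\|\Delta h^l\|\|\dot h_0^l\|_\infty$. By induction,
$$\|\Delta\dot h^l\|+\|\Delta\dot\alpha^l\|\lesssim\|z\|\nu(z').\tag{B.2}$$

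The recursions are those of the network linearized at $\theta_0$, with sources $E^l$ and $G^l$. Hence
$$\Delta\dot g=\sum_{l=1}^L\langle\beta^l,G^l\rangle+\sum_{l=2}^L\langle\omega'(h_0^l)\odot\beta^l,E^l\rangle+E^{L+1}.\tag{B.3}$$
The right side is a bilinear form $\mathcal B(U,U')$ in the lists
$$U=U(z)=\big(\Delta\omega'(h^l),\Delta\alpha^l,Z^l\big)_l,\qquad U'=\big(\dot h^l,\dot\alpha^l,Z'^l\big)_l.$$
Since $\|\beta^l\|_\infty\lesssim m^{-1/2}$, its norm is $\lesssim m^{-1/2}$. As $\|U\|\lesssim\|z\|$ and $\|U'\|\lesssim\|z'\|$, part (i) follows.

For (ii), replacing $U'$ by its value $U_0'$ at $\theta_0$ costs $\lesssim\|z\|^2\nu(z')/\sqrt m$, by (B.2). Next, $\|U(z)-U(z_0)\|\lesssim\|z-z_0\|$ by (B.1). We claim that
$$\|U(z_0)-DU(0)z_0\|\lesssim\|z_0\|\nu(z_0).$$
Integrating (B.2) with $(z,z')=(sz_0,z_0)$ over $s\in[0,1]$ gives this bound for the Taylor remainders of $\alpha^l$ and $h^l$. For $\omega'(h^l)$, use in addition
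$$\|\omega'(h_0^l+y)-\omega'(h_0^l)-\omega''(h_0^l)\odot y\|\le C\|y\|\|y\|_\infty,\qquad y=Dh^l(x;\theta_0)z_0.$$
This proves the claim. Finally, differentiating (B.3) at $z=0$ shows that $\mathcal B(DU(0)z_0,U_0')=\langle Hz_0,z'\rangle$. ∎

### B.3 Cancellation along the Trajectory

Make the orthogonal change of variables $\theta^\pm=\theta_0+(w\pm u)/\sqrt2$, and write
$$f(x)=\langle\Phi(x),u\rangle+\mathcal N(x;u,w).$$
Let $\mathcal N_t=\mathcal N(\cdot;u_t,w_t)$. Gradient flow decreases the loss, and the integral of its squared speed is at most the initial loss. Therefore
$$\mathbb E_nr_t^2\le\|f^*\|_\infty^2,\qquad\|(u_t,w_t)\|\le\sqrt t\,\|f^*\|_\infty.\tag{B.4}$$
In particular, the flow exists for all time.

**Lemma B.3.** *Let $1\le T\le\sqrt m$, $\mu=T/\sqrt m$, and $t\le T$.*

*(i) $|\mathcal N_t|\lesssim t/\sqrt m$ and $\|\nabla_{u,w}\mathcal N_t\|\lesssim\mu/\sqrt T$.*

*(ii) Under Assumption 3.4, $|\mathcal N_t|\lesssim\mu^2$, and $|\langle\nabla_u\mathcal N_t,z'\rangle|\lesssim\mu^2\|z'\|/\sqrt T+\mu\nu(z')$ for all $z'$.*

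*Proof.* We have $\mathcal N(x;0,0)=0$ and
$$\nabla_u\mathcal N=\tfrac12\big(\nabla g(\theta^+)+\nabla g(\theta^-)\big)-\Phi,\qquad\nabla_w\mathcal N=\tfrac12\big(\nabla g(\theta^+)-\nabla g(\theta^-)\big).$$
Lemma B.2(i) and (B.4) bound both gradients by $\lesssim\sqrt{t/m}$ on the segment from $0$ to $(u_t,w_t)$. This proves (i).

For (ii), let $\tilde u=-\int_0^t\mathbb E_n[r_s\Phi]\,ds$. The flow equations give
$$(u_t-\tilde u,w_t)=-\int_0^t\mathbb E_n[r_s\nabla_{u,w}\mathcal N_s]\,ds.$$
By (i), (B.4), and $\nu(\Phi(x))\lesssim m^{-1/2}$,
$$\|u_t-\tilde u\|+\|w_t\|\lesssim\mu\sqrt T,\qquad\|\tilde u\|\lesssim\sqrt T,\qquad\nu(\tilde u)\lesssim\mu.$$
For $s\in[0,1]$, apply Lemma B.2(ii) with $z=s(w_t\pm u_t)/\sqrt2$ and $z_0=\pm s\tilde u/\sqrt2$, and average over the two signs. The terms $Hz_0$ cancel, leaving
$$|\langle\nabla_u\mathcal N(x;su_t,sw_t),z'\rangle|\lesssim\mu^2\|z'\|/\sqrt T+\mu\nu(z').$$
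At $s=1$ this is the gradient bound. Integrating along the segment,
$$\mathcal N_t=\int_0^1\Big[\langle\nabla_u\mathcal N,\tilde u\rangle+\langle\nabla_{u,w}\mathcal N,(u_t-\tilde u,w_t)\rangle\Big]ds.$$
The first term is $\lesssim\mu^2$ by the preceding display. The second is $\lesssim(\mu/\sqrt T)\cdot\mu\sqrt T=\mu^2$. ∎

## C Convergence of the Operators

**Lemma C.1.** $\|K_0-K^\infty\|\prec m^{-1/2}$.

*Proof.* Lemmas B.1 and B.2(i) give $\|H\|_{op}\prec m^{-1/2}$. Hence $\|\nabla_{\theta_0}K_0(x,x')\|\prec m^{-1/2}$. For a $C^1$ function $Y$ of a standard Gaussian vector, the Maurey–Pisier inequality (Pisier, 1986) states that
$$\|Y-\mathbb EY\|_{L^\ell}\le C\sqrt\ell\,\big\|\|\nabla Y\|\big\|_{L^\ell}.$$
Apply it to $K_0(x,x')$ and take the $L^2(\rho\otimes\rho)$ norm. ∎

For the sharper comparison we pass through $\bar K=\mathbb E_vK_0$, the average over the output weights alone. Put $\bar T=T_{\bar K}$ and $q_s=e^{-s\bar T}r_0$. The spectral theorem gives $\|q_s\|_{\bar T}\le\|f^*\|/\sqrt s$.

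**Lemma C.2.** $\sup_{s\le\sqrt m}\sqrt s\,\|(T_0-\bar T)q_s\|\prec m^{-1/2}$.

*Proof.* For each entry $i$ of $\alpha^L$, define $A_i:\mathbb R^p\to L^2(\rho)$ by $A_iz=D\alpha_i^L(\cdot;\theta_0)z$. Then
$$T_0-\bar T=\frac1{m_L}\sum_{i,j}(v_iv_j-\delta_{ij})A_iA_j^*,\qquad\frac1{m_L}\sum_jA_jA_j^*\preceq\bar T.$$
Also $\sum_i\|A_iz\|^2\le\kappa^2\|z\|^2$, where $\kappa=\sup_x\|D\alpha^L\|_{op}\prec1$. Neither $A_i$ nor $q_s$ depends on $v$, so
$$\mathbb E_v\|(T_0-\bar T)q_s\|^2\le\frac2{m_L^2}\sum_{i,j}\|A_iA_j^*q_s\|^2\le\frac{2\kappa^2}{m_L}\|q_s\|_{\bar T}^2\le\frac{C\kappa^2}{ms}.$$
By Gaussian hypercontractivity, the $L^\ell$ norm of a Hilbert-valued chaos of degree two is at most $\ell-1$ times its $L^2$ norm. This proves the bound for each fixed $s$.

On $[0,\sqrt m]$, the map $s\mapsto\sqrt s(T_0-\bar T)q_s$ is $\frac12$-Hölder with constant $\prec m$. A grid of mesh $m^{-3}$ gives the supremum. ∎

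**Lemma C.3.** *Under Assumption 3.4, $\operatorname{dist}(\bar T,T_\infty)\prec m^{-1/2}$.*

*Proof.* We first treat finitely supported $\rho$. No constant will depend on $\rho$.

*A forward representation.* Let $\zeta$ be an independent copy of $\theta_0$, and let a dot denote the derivative at $\theta_0$ in direction $\zeta$. Let $a_i^l(x)$ and $\mathbf h_i^l(x)$ in $\mathbb R^{2Q_l}$ be the $i$-th rows of $(\alpha^l,\dot\alpha^l)$ and $(h^l,\dot h^l)$. Then
$$\bar K(x,x')=\mathbb E_\zeta\frac1{m_L}\sum_i\langle a_i^L(x),a_i^L(x')\rangle.\tag{C.1}$$
The rows satisfy
$$\mathbf h_i^l=\frac1{\sqrt{m_{l-1}}}\sum_{j,i'}\gamma_{ii'}^{l,j}R_ja_{i'}^{l-1},\qquad a_i^l=\psi(\mathbf h_i^l)+\iota_la_i^{l-1},\qquad\psi(h,\dot h)=\big(\omega(h),\omega'(h)\odot\dot h\big).$$
The independent standard Gaussians $\gamma_{ii'}^{l,j}$ are the layer-$l$ entries of $\theta_0$ and $\zeta$. With $S=S^{l,j}$, the corresponding fixed maps $R_j$ are $(\alpha,\dot\alpha)\mapsto(S^T\alpha,S^T\dot\alpha)$ for $\theta_0$ and $(\alpha,\dot\alpha)\mapsto(0,S^T\alpha)$ for $\zeta$. By Assumption 3.4, $\psi$ satisfies the hypothesis of Lemma A.3.

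Define $\hat M_l$ on $L^2(\rho;\mathbb R^{2Q_l})\oplus\mathbb R$ by
$$\|(q,b)\|_{\hat M_l}^2=\frac1{m_l}\sum_i(\langle q,a_i^l\rangle+b)^2.$$
The extra coordinate records the mean, which residual layers require. Given the earlier layers, the $\mathbf h_i^l$ are i.i.d. centered Gaussians. Their covariance $\hat\Sigma_l$ satisfies
$$\|q\|_{\hat\Sigma_l}^2=\sum_j\|(R_j^Tq,0)\|_{\hat M_{l-1}}^2.\tag{C.2}$$
By induction $\|a_i^l(x)\|\prec1$ for each $x$, and so $\max_i\|a_i^l\|\prec1$ in $L^2(\rho)$. As in (B.1), $\sup_x\operatorname{tr}\hat\Sigma_l(x)$ is bounded by a polynomial in the operator norms of the blocks of $\theta_0/\sqrt m$ and $\zeta/\sqrt m$. It is therefore $\prec1$.

*A deterministic counterpart.* Let $M_0=\hat M_0$. Given $M_{l-1}$, define $\Sigma_l$ by (C.2) without hats. Take $\mathbf h_*^l\sim N(0,\Sigma_l)$ independent of everything else, and set
$$a_*^l=\psi(\mathbf h_*^l)+\iota_la_*^{l-1},\qquad\|(q,b)\|_{M_l}^2=\mathbb E(\langle q,a_*^l\rangle+b)^2.$$
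The law of $a_*^l$ at any given inputs depends neither on $\rho$ nor on the widths, and its pointwise moments are bounded.

We claim that, uniformly over finitely supported $\rho$,
$$\operatorname{dist}(\hat M_l,M_l)\prec m^{-1/2}.\tag{C.3}$$
This is trivial for $l=0$. Suppose it holds for $l-1$. Then (C.2) gives $\operatorname{dist}(\hat\Sigma_l,\Sigma_l)\prec m^{-1/2}$. The same statement for the point mass at $x$ gives $\|\hat\Sigma_l(x)-\Sigma_l(x)\|\prec m^{-1/2}$. Conditionally on the earlier layers, Lemma A.3 therefore applies with $\kappa\varepsilon\prec m^{-1/2}$.

By Lemma A.2, $\hat M_l$ is within $\prec m^{-1/2}$ of its conditional mean, whose quadratic form is
$$\frac1{m_l}\sum_i\mathbb E\Big[\big(\langle q,\psi(\mathbf h_i^l)\rangle+\iota_l\langle q,a_i^{l-1}\rangle+b\big)^2\,\Big|\,\text{earlier layers}\Big].$$
Replace $\langle q,\psi(\mathbf h_i^l)\rangle$ by $\Psi_*=\langle q,\psi(\mathbf h_*^l)\rangle$ in each summand. Lemma A.3 is uniform in $q$ and in the additive constant, so this moves the operator by a distance $\prec m^{-1/2}$.

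If $\iota_l=0$, the resulting operator is $M_l$. If $\iota_l=1$, its quadratic form is
$$\operatorname{Var}\Psi_*+\|(q,b+\mathbb E\Psi_*)\|_{\hat M_{l-1}}^2,$$
and the form of $M_l$ is the same expression with $M_{l-1}$. Since $|\mathbb E\Psi_*|\le C\|q\|$, the induction hypothesis proves (C.3).

*Conclusion.* Let $K_*(x,x')=\mathbb E\langle a_*^L(x),a_*^L(x')\rangle$. For scalar $q$, (C.1) reads
$$\|q\|_{\bar T}^2=\mathbb E_\zeta\sum_{\mathbf e}\|(q\mathbf e,0)\|_{\hat M_L}^2,$$
where $\mathbf e$ runs over the standard basis of $\mathbb R^{2Q_L}$. The same formula with $M_L$ gives $\|q\|_{T_{K_*}}^2$. Thus (C.3) and (A.1) yield $\operatorname{dist}(\bar T,T_{K_*})\prec m^{-1/2}$. Since $T_\infty=\mathbb E\bar T$, (A.1) also gives $\operatorname{dist}(T_\infty,T_{K_*})\prec m^{-1/2}$. This proves the lemma for finite support.

For general $\rho$, choose finitely supported $\rho_j$ on $X$ converging weakly to $\rho$. The kernels $\bar K$ and $K^\infty$ are continuous. For continuous $q$, both quadratic forms and the norm of $q$ therefore converge. Continuous functions are dense, so the distance under $\rho$ is at most the lower limit of the distances under $\rho_j$. Fatou's lemma finishes the proof. ∎

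## D Main Result

In this appendix $\lesssim$ hides a factor $\Lambda$, and $\mu=T/\sqrt m\le1$. We work on the intersection of boundedly many events, each with failure probability at most $\delta/C$. These include the events on which the $\prec$ bounds of Appendices B and C hold with a factor $\Lambda$.

### D.1 Damped Deviations

We use a parameter-space version of the damped deviations identity of Bowman and Montúfar (2022a). Define $J:\mathbb R^p\to L^2(\rho)$ by $Jz=\langle\Phi(\cdot),z\rangle$. Then $T_0=JJ^*$, and $F=J^*J$ is the Fisher Information Matrix.

Let $\bar u_t$ solve $\partial_t\bar u_t=-J^*(J\bar u_t-f^*)$ with $\bar u_0=0$. Then $J\bar u_t-f^*=e^{-tT_0}r_0$ and $\|\bar u_t\|\le\sqrt t\|f^*\|$. With $\Delta_t=u_t-\bar u_t$,
$$r_t-e^{-tT_0}r_0=J\Delta_t+\mathcal N_t.\tag{D.1}$$
Subtracting the two flows gives $\partial_t\Delta_t=-F\Delta_t+\xi_t-\chi_t$, where
$$\xi_t=(\mathbb E_\rho-\mathbb E_n)[(Ju_t-f^*)\Phi],\qquad\chi_t=\mathbb E_n[\mathcal N_t\Phi+r_t\nabla_u\mathcal N_t].$$
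Hence
$$\langle\Delta_t,z\rangle=\int_0^t\langle\xi_{t-s}-\chi_{t-s},e^{-sF}z\rangle\,ds.\tag{D.2}$$

Let $M$ and $\hat M$ be the population and sample second moments of $(\Phi(x),-f^*(x))\in\mathbb R^{p+1}$. Lemma A.2, applied conditionally on $\theta_0$, gives $\operatorname{dist}(M,\hat M)\lesssim n^{-1/2}$. Define
$$\|y\|_*=\|y\|_M+\|y\|/\sqrt T.$$
We identify $z\in\mathbb R^p$ with $(z,0)$, so that $\|z\|_*=\|Jz\|+\|z\|/\sqrt T$. Since $T\le n$, replacing $M$ by $\hat M$ changes this norm by a factor at most $\Lambda$. Lemma A.1 gives
$$|\langle y,(M-\hat M)y'\rangle|\lesssim\sqrt{T/n}\,\|y\|_*\|y'\|_*.\tag{D.3}$$

### D.2 Proof of Theorem 3.7

We have $\langle\xi_t,z\rangle=\langle(z,0),(M-\hat M)(u_t,1)\rangle$. By (B.4) and Lemma B.3(i),
$$\|(u_t,1)\|_{\hat M}^2=\mathbb E_n(r_t-\mathcal N_t)^2\lesssim1,$$
so $\|(u_t,1)\|_*\lesssim1$. Thus (D.3) and Lemma B.3(i) give
$$|\langle\xi_t,z\rangle|\lesssim\sqrt{T/n}\,\|z\|_*,\qquad|\langle\chi_t,z\rangle|\lesssim\mu\|z\|_*.$$

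Suppose either that $z=J^*q$ with $\|q\|\le1$, or that $\|z\|\le T^{-1/2}$. In both cases the spectral theorem and $\|J\|_{op}\lesssim1$ give $\|e^{-sF}z\|_*\lesssim(1+s)^{-1}$ for $s\le T$. Insert both choices into (D.2), use (D.1), and note that $\log(1+t)\lesssim\min\{1,t\}$. This yields
$$\|\Delta_t\|_*+\|r_t-e^{-tT_0}r_0\|\lesssim\min\{1,t\}\big(\sqrt{T/n}+\mu\big).\tag{D.4}$$

For any kernel $K$ as in the theorem,
$$P_k(e^{-tT_0}-e^{-tT_K})r_0=\int_0^tP_ke^{-(t-s)T_K}(T_K-T_0)e^{-sT_0}r_0\,ds.$$
Its norm is at most $\frac{1-e^{-\sigma_kt}}{\sigma_k}\|K-K_0\|\|f^*\|$. Moreover
$$\frac{1-e^{-\sigma_kt}}{\sigma_k}\ge\frac t{1+\sigma_kt}\ge\frac{\min\{1,t\}}{1+\sigma_1}.$$
Adding (D.4) and squaring proves the displayed inequality of the theorem. Lemma C.1 gives the kernel bound. ∎

### D.3 Proof of Theorem 3.5

Fix $k\le\infty$ and a unit vector $q$ in the range of $P_k$. Duhamel's formula and Lemma C.1 give, for $s\le T$,
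$$\|e^{-sT_0}q\|\le e^{-\sigma_ks}+\tau_k\|T_0-T_\infty\|_{op}\lesssim e^{-\sigma_ks}+\tau_k/\sqrt m.\tag{D.5}$$
We also use the elementary bound, valid for $t\le T\le\sqrt m$,
$$\int_0^t\Big(e^{-\sigma_ks/2}+\frac{\tau_k}{\sqrt m}\Big)\Big(\frac1{\sqrt s}+\frac1{\sqrt{t-s}}\Big)ds\le C\sqrt{\tau_k}.\tag{D.6}$$

**Step 1: from the network to $T_0$.** Split
$$\xi_t=\eta_t+(\mathbb E_\rho-\mathbb E_n)[(J\Delta_t)\Phi],\qquad\eta_t=(\mathbb E_\rho-\mathbb E_n)[(J\bar u_t-f^*)\Phi].$$
We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $n$ i.i.d. vectors have norm at most $R$ and second moment at most $\varsigma^2$, then with probability at least $1-\delta$ their average is within $C\log(2/\delta)(R/n+\varsigma/\sqrt n)$ of its mean.

Given $\theta_0$, the path $\bar u_t$ does not depend on the sample. The inequality applies to $\eta_t$ with $R\lesssim\sqrt T\le\sqrt n$ and $\varsigma\lesssim1$. Since $\|\partial_t\eta_t\|\lesssim1$, a grid of mesh $1/n$ gives $\sup_{t\le T}\|\eta_t\|\lesssim n^{-1/2}$.

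By (D.3) and (D.4), the other part of $\xi_t$, paired with $z$, is
$$\lesssim\sqrt{T/n}\big(\sqrt{T/n}+\mu\big)\|z\|_*\lesssim(T/n+\mu^2)\|z\|_*.$$
Bounding $\chi_t$ by Lemma B.3(ii), we obtain
$$|\langle\xi_t-\chi_t,z\rangle|\lesssim\frac{\|z\|}{\sqrt n}+\Big(\frac Tn+\mu^2\Big)\|z\|_*+\mu\nu(z).$$

Apply this in (D.2) to $z_s=e^{-sF}J^*q=J^*e^{-sT_0}q$. This vector satisfies
$$\|z_s\|\le s^{-1/2}\|e^{-sT_0/2}q\|,\qquad\|z_s\|_*\lesssim(1+s)^{-1},\qquad\nu(z_s)\lesssim m^{-1/2}.$$
The last bound holds because $z_s=\int(e^{-sT_0}q)(x)\Phi(x)\,d\rho$ and $\nu$ is a norm. Now integrate using (D.5) and (D.6), and add $|\mathcal N_t|\lesssim\mu^2$. By (D.1),
$$\|P_k(r_t-e^{-tT_0}r_0)\|\lesssim\sqrt{\frac{\tau_k}n}+\frac Tn+\frac{T^2}m.\tag{D.7}$$

**Step 2: from $T_0$ to $\bar T$.** By Lemma C.2, (D.5), and (D.6),
$$|\langle q,(e^{-tT_0}-e^{-t\bar T})r_0\rangle|\le\int_0^t\|e^{-(t-s)T_0}q\|\,\|(\bar T-T_0)q_s\|\,ds\lesssim\sqrt{\tau_k/m}.$$

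**Step 3: from $\bar T$ to $T_\infty$.** Put $y_s=e^{-sT_\infty}q$. Then $\|y_s\|\le e^{-\sigma_ks}$ and $\|y_s\|_{T_\infty}\le s^{-1/2}e^{-\sigma_ks/2}$. Lemma C.3 gives
$$\|q_s\|_{T_\infty}\lesssim s^{-1/2}+m^{-1/2}\lesssim s^{-1/2}.$$
Lemmas A.1 and C.3 now yield
$$\begin{aligned}|\langle q,(e^{-t\bar T}-e^{-tT_\infty})r_0\rangle|&\le\int_0^t|\langle y_s,(T_\infty-\bar T)q_{t-s}\rangle|\,ds\\&\lesssim\frac1{\sqrt m}\int_0^te^{-\sigma_ks/2}\Big(\frac1{\sqrt s}+\frac1{\sqrt{t-s}}\Big)ds\lesssim\sqrt{\frac{\tau_k}m}.\end{aligned}$$

None of the events used depends on $q$, $k$, or $t$. Summing the three steps and squaring proves the first inequality. The second is the case $k=\infty$, since $T^2/n^2\le T/n$. ∎

**Remark D.1.** The proof uses $K^\infty$ only through Lemmas C.1 and C.3. Applied to uniform measures on two points, the proof of Lemma C.3 gives $\sup_{x,x'}|K^\infty-K_*|\prec m^{-1/2}$. So $K_*$ is the infinite-width limit and is continuous, and both lemmas hold with $K_*$ in place of $K^\infty$. Hence so do Theorems 3.5 and 3.7. For $L=1$ the two kernels coincide.

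## E Lower Bounds

Throughout, $g(x)=m^{-1/2}\sum_iv_i\omega(W_ix)$ with scalar $x$.

### E.1 Proof of Theorem 3.6(a)

We use Le Cam's two-point method. For $\omega(z)=z$ we have $K^\infty(x,x')=2xx'$. Set
$$a=\frac1{2\sqrt T},\qquad\rho_\pi=(1-\pi)\delta_a+\pi\delta_1,\qquad f^*(a)=1,\qquad f^*(1)=0.$$
The idealized predictor $f^*+e^{-tT_\infty}r_0$ equals $b_tx$, where $b_0=0$ and
$$\partial_tb_t=2(1-\pi)a-2\big(a^2+\pi(1-a^2)\big)b_t.$$
Its value at $x=a$ and $t=T$ is
$$Y(\pi)=2(1-\pi)a^2\int_0^Te^{-2s(a^2+\pi(1-a^2))}ds.$$
For $\pi\le1/(2T)$ the exponent is at least $-3/2$. Differentiating gives $-Y'(\pi)\ge ca^2T^2\ge cT$.

Let $\pi_0=1/(4T)$ and $\pi_1=\pi_0+1/(8\sqrt{nT})$. Then $\pi_1\le1/(2T)$, so $Y(\pi_0)-Y(\pi_1)\ge c\sqrt{T/n}$. The Kullback–Leibler divergence between the two sample laws is at most
$$\frac{n(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac1{12}.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

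Consequently, for any possibly randomized estimator, there is $j\in\{0,1\}$ with the following property. Under $\rho_{\pi_j}$, with probability at least $1/4$, its prediction at $a$ misses $Y(\pi_j)$ by at least half of $Y(\pi_0)-Y(\pi_1)$. The point $a$ has mass at least $1/2$, which proves the claim. ∎

### E.2 Proof of Theorem 3.6(b)

Fix a $C^3$ activation with three bounded derivatives such that $\omega(z)=\max\{z-1,0\}^4$ for $z\le5$. Let $\pi=\pi_*/T$, where $\pi_*>0$ is a small constant, and define $b$ by $\mathbb P(W_1>b)=\pi$. We can make $b$ exceed any given constant by the choice of $\pi_*$, and $b^2\le C\log m$. Take
$$\rho=\delta_{1/b},\qquad f^*=1,\qquad\varphi(W)=\omega(W/b).$$
Residuals and kernels are now scalars, and the dynamics do not depend on $n$.

**Reduction to single neurons.** Start each neuron at its initial value and evolve it, for positive and negative $s$, by
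$$\partial_sv=\varphi(W),\qquad\partial_sW=v\varphi'(W).$$
Along this flow put
$$E_i(s)=\varphi(W_i)^2+v_i^2\varphi'(W_i)^2,\qquad\kappa(s)=\frac1{2m}\sum_i\big(E_i(s)+E_i(-s)\big).$$
Under training, the two copies of the network sit at flow times $\pm s_t$, where $\partial_ts_t=-r_t/\sqrt{2m}$. Moreover $\partial_tr_t=-\kappa(s_t)r_t$. Thus
$$r_t=-e^{-I_t},\qquad I_t=\int_0^t\kappa(s_{t'})\,dt',\qquad0\le s_t\le1\quad(t\le T).$$
Also $K_0=\kappa(0)$ and $K^\infty=\mathbb EE_1(0)$.

The variable $E_1(0)$ vanishes unless $W_1>b$, and it has bounded moments conditionally on that event. Hence $TK^\infty\le C_1$ for a constant $C_1$, and $\mathbb EE_1(0)^3\le C\pi$.

**Fluctuation of the initial kernel.** Call a neuron *good* if initially $y:=b(W-b)\in[1,2]$ and $|v|\le1$. By Mills' inequality this has probability at least $c\pi$. A good neuron has $\varphi=y^4b^{-8}$, so $E_i(0)\ge b^{-16}$. Since $E_1(0)=0$ with probability at least $1/2$,
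$$\operatorname{Var}E_1(0)\ge c\pi b^{-32}.$$
The Berry–Esseen error for the average $K_0$ is at most $Cb^{48}/\sqrt{m\pi}$. This tends to zero uniformly for $T\le\sqrt m$. A standard Gaussian exceeds $1$ with probability greater than $0.158$. So, for large $m$, with probability at least $0.15$,
$$T(K_0-K^\infty)\ge cb^{-16}\sqrt{T/m}.\tag{E.1}$$

**The case $T<m^{1/4}$.** On the event (E.1),
$$|e^{-TK_0}-e^{-TK^\infty}|\ge cb^{-16}\sqrt{T/m}.$$
Apply (D.7) with $k=\infty$, $n=m^2$, and $\delta=1/m$. It gives
$$|r_T+e^{-TK_0}|\le\Lambda T^2/m\le\Lambda m^{-1/8}\sqrt{T/m},$$
which is negligible in comparison. Since $T^4/m^2\le T/m$ in this range, the claim follows.

**The case $T\ge m^{1/4}$.** For large $m$ we have $b\ge\frac12\sqrt{\log m}$. With probability $1-O(1/m)$, all neurons then start with $|v_i|,|W_i|\le4b$. While $W_i\le5b$, we have $|\partial_sv_i|\le256$ and $|\partial_sW_i|\le256|v_i|/b$. Therefore $W_i\le4b+C<5b$ for all $|s|\le1$.

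In this region $\varphi$ and its first three derivatives are nonnegative. Differentiating twice along the flow gives
$$\partial_s^2E_i=4\varphi^2\varphi'^2+4v^2\varphi'^4+14v^2\varphi\varphi'^2\varphi''+4v^4\varphi'^2\varphi''^2+2v^4\varphi'^3\varphi'''\ge4\varphi^2\varphi'^2\ge0.$$

A good neuron obeys $\partial_sy=4vy^3b^{-6}$ and $\partial_sv=y^4b^{-8}$. For large $b$ it keeps $y\in[1/2,3]$ for all $|s|\le1$, so that $\partial_s^2E_i\ge cb^{-30}$. By Chebyshev's inequality there are at least $cm\pi$ good neurons with probability $1-o(1)$. On these events,
$$\kappa(s)\ge K_0+c\pi b^{-30}s^2\qquad(0\le s\le1).\tag{E.2}$$
For large $m$, (E.1) and (E.2) hold together with probability at least $1/8$.

If $I_T>C_1+1$, then $|e^{-I_T}-e^{-TK^\infty}|\ge c$, which suffices. Otherwise $|r_t|\ge c$ on $[0,T]$, and so $s_t\ge ct/\sqrt m$. Integrating (E.2) and using (E.1) gives
$$I_T-TK^\infty\ge cb^{-16}\sqrt{T/m}+cb^{-30}T^2/m.$$
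Both $I_T$ and $TK^\infty$ lie in $[0,C_1+1]$. Hence
$$|r_T-e^{-TK^\infty}r_0|\ge cb^{-30}\Big(\sqrt{T/m}+T^2/m\Big).$$
Squaring and using $b^2\le C\log m$ completes the proof. ∎
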